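# The Price of Strategyproofness for Popular Matchings under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how close to popular the lottery of a strategyproof ordinal mechanism can be, when $n$ applicants, who may have ties and may stay unmatched, are assigned under a matroid constraint. With votes counted in expectation, random serial dictatorship has unpopularity factor at most $\ln n+1$ and unpopularity margin at most $\theta n$, where $\theta=0.2227\ldots$. Every strategyproof mechanism has worst-case factor at least $\ln n-O(\ln\ln n)$ and worst-case margin at least $(\theta-o(1))n$, even for strict preferences and unit capacities. More generally, random serial dictatorship is asymptotically worst-case optimal for every continuous, concave and monotone criterion of the applicants' voting probabilities. If a lie may gain $\varepsilon$, then factor $\ln(1/\varepsilon)+3$ is achievable, and for large $n$ this is optimal up to an additive constant.

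## 1 Introduction

We study the assignment of applicants to posts when preferences are private and the outcome should withstand a vote. A matching is popular, in the sense of Gärdenfors [9], if no other matching defeats it in an election among the applicants. Abraham, Irving, Kavitha and Mehlhorn [2] showed how to find a popular matching when one exists, and Kamiyama [14] extended their result to matroid constraints. The matroid theory now covers partial orders and common bases [16], weighted applicants [13], and popular sets of matchings [17]. Popular matchings need not exist, but Kavitha, Mestre and Nasre [18] proved that popular lotteries always do.

These results take the reported preferences to be true. Aziz, Brandt and Stursberg [4] showed that a mechanism that always outputs a popular lottery can be neither strategyproof nor envy-free. Brandt, Hofbauer and Suderland [7] extended this to weak versions of both properties. This leaves the question of how much popularity must be given up. The standard measures are McCutchen's unpopularity factor and unpopularity margin [20], that is, the largest ratio and the largest difference of votes by which a challenger wins.

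The closest earlier guarantee that we know is due to Bhalgat, Chakrabarty and Khanna [5]. For unit capacities, they proved that an expected $1/2-o(1)$ fraction of the applicants weakly prefer the outcome of random serial dictatorship (RSD) to any given matching. This bounds the margin by $(1/2+o(1))n$. It does not bound the factor, because indifferent applicants do not vote.

We answer the question for an arbitrary matroid constraint, assuming that preferences are weak orders and that applicants may stay unmatched. Mechanisms are ordinal and votes are counted in expectation. The lower bounds already hold for strict preferences and unit capacities, and they assume neither efficiency nor symmetry.

- **Factor.** RSD has unpopularity factor at most $H_{n-1}=1+\frac12+\dots+\frac1{n-1}$. No strategyproof mechanism guarantees less than $\ln n-O(\ln\ln n)$.
- **Margin.** RSD has unpopularity margin at most $\theta n$, where $\theta=0.2227\ldots$. No strategyproof mechanism guarantees less than $(\theta-o(1))n$.
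- **All concave criteria.** Evaluate a lottery against a challenger by averaging a continuous, concave, nondecreasing function of two probabilities: that an applicant strictly prefers the lottery, and that she weakly prefers it. For every such function, we characterize the best asymptotic guarantee of a strategyproof mechanism. RSD attains all these guarantees simultaneously.
- **Approximate strategyproofness.** An $\varepsilon$-strategyproof mechanism achieves factor $\ln(1/\varepsilon)+3$, independently of $n$. This is optimal up to an additive constant whenever $n/\ln^5 n\ge1/\varepsilon$.

For unit capacities and complete strict lists, we also show that the best factor of an envy-free mechanism is exactly $H_{n-1}$.

Other forms of optimality of RSD are known. Filos-Ratsikas, Frederiksen and Zhang [8] proved optimality up to a constant factor for normalized utilitarian welfare. Liu and Pycia [19] proved that regular mechanisms that are asymptotically efficient, symmetric and strategyproof coincide in large markets. Logarithmic losses also occur for cardinal Pareto efficiency [10, 12].

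Several of our tools have precedents. Deleting one applicant from a run is a device of [5, 15], and our hard profiles resemble the block profiles of [5]. Symmetrizing a mechanism is standard (see [8]), and the connection between strategyproofness and envy-freeness in large markets is familiar (see [3]). Our Lemma 9 is a counting argument in the spirit of Lemma 6 of [14].

Section 2 describes the model, and Section 3 characterizes the optimal guarantees. Sections 4 and 5 treat the margin and the factor. Section 6 treats envy-freeness.

## 2 Preliminaries

We write $X+x$ for $X\cup\{x\}$ and $[k]$ for $\{1,\dots,k\}$.

### 2.1 Problem formulation

A *market* consists of a set $A$ of $n\ge2$ applicants, a finite set $E$ of edges partitioned into sets $E(a)$ for $a\in A$, and a matroid $(E,\mathcal I)$. Each $E(a)$ contains a *last resort* $\ell(a)$, which represents staying unmatched and satisfies $I+\ell(a)\in\mathcal I$ for all $I\in\mathcal I$. A *matching* is an independent set $M$ containing exactly one edge $M(a)$ of each $E(a)$. A *lottery* is a random matching.

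A *profile* gives each applicant $a$ a weak order $\succeq_a$ on $E(a)$. For a lottery $M$ and a matching $N$, define
$$s_a:=\Pr[M(a)\succ_a N(a)],\qquad u_a:=\Pr[M(a)\succeq_a N(a)].$$
The expected numbers of votes for $M$ and for $N$ are
$$\mathsf{pre}(M,N):=\sum_{a\in A}s_a,\qquad \mathsf{pre}(N,M):=\sum_{a\in A}(1-u_a).$$
For $\lambda\ge0$, the lottery $M$ is *$\lambda$-popular* if $\mathsf{pre}(N,M)\le\lambda\,\mathsf{pre}(M,N)$ for every matching $N$. It is *popular* if it is $1$-popular. Its *unpopularity factor* is the least such $\lambda$, or $\infty$ if there is none. Its *unpopularity margin* is $\max_N(\mathsf{pre}(N,M)-\mathsf{pre}(M,N))$.

The market is public, and a *mechanism* maps reported profiles to lotteries. A mechanism is *$\lambda$-popular* if all its outputs are. It is *$\varepsilon$-strategyproof* if, for every profile, applicant $a$ and edge $e\in E(a)$, no misreport by $a$ increases $\Pr[M(a)\succeq_a e]$ by more than $\varepsilon$. Equivalently, a lie gains at most $\varepsilon$ in expectation for every utility function with values in $[0,1]$ that is consistent with $\succeq_a$ (see [21]). *Strategyproof* means $0$-strategyproof.

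We use the following form of random serial dictatorship [1], in which ties are handled as by Svensson [23].

**Algorithm RSD**

**Step 1.** Order the applicants uniformly at random.

**Step 2.** In this order, each applicant selects her best indifference class subject to the condition that some independent set contains one edge of each class selected so far.

**Step 3.** Output a matching consisting of one edge of each selected class.

Last resorts ensure that Step 2 is always possible. Define the *menu* of $a$ as the set of edges of $E(a)$ that form an independent set together with some representatives of the classes selected before her turn. The menu does not depend on her report. She always receives an edge of the menu, and she receives a best one if she is truthful. Hence RSD is strategyproof.

### 2.2 Examples

The model of [14] is the case where preferences are strict and the matroid is a direct sum of one matroid per post. It includes capacities and laminar quotas. Branchings are obtained from a graphic matroid by letting $E(a)$ consist of the arcs entering a vertex $a$ and a last resort.

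The *house market of size $n$* has $n$ applicants and $n$ posts of capacity one, with an edge between every applicant and every post. In this market we admit only strict lists that end with the last resort. A mechanism needs to be defined and $\varepsilon$-strategyproof only on these lists, and it may leave applicants unmatched. A *prefix* of a list is a set of posts that forms an initial segment of it. All our lower bounds use house markets.

The guarantees for RSD need both the matroid property and the last resorts. First, suppose that everybody wants a single post, which can accept either one special applicant or any set of the others. Second, suppose that a perfect matching of a cycle must be chosen, and that one special applicant disagrees with all the others. In both cases the special applicant comes first with probability $1/n$, and the other $n-1$ applicants then lose. So the unpopularity factor is at least $n-1$.

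### 2.3 Matroids

We write $\mathrm{cl}(X)$ for the closure of $X\subseteq E$. If $I$ is independent, then $\mathrm{cl}(I)$ consists of $I$ and the edges $e$ with $I+e\notin\mathcal I$. An independent subset of $\mathrm{cl}(X)$ has size at most the rank of $X$.

Given a partition of $E$ into classes, the sets of classes that have an independent system of representatives form a matroid. This is a case of matroid induction [22, Section 11.2], and independence in the new matroid can be tested by matroid intersection.

Apply this to the indifference classes of a profile. We obtain a market with strict preferences, in which the class of $\ell(a)$ is a last resort. Every original matching projects to a matching of the new market, and every matching of the new market arises in this way. The projection preserves all comparisons and the run of RSD.

We therefore assume strict preferences whenever we analyze the votes for RSD. Each applicant then simply *picks* her best edge outside the closure of the earlier picks.

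**Lemma 1.** *Let distinct applicants with strict preferences pick in a given order. If one of them is deleted from the order, then the closure of the resulting picks is contained in the closure of the original picks.*

*Proof.* Follow both runs in parallel, with current closures $F$ in the shortened run and $F'$ in the original run. We show that $F\subseteq F'$ throughout. The turn of the deleted applicant only enlarges $F'$. At any other turn, let $e$ and $e'$ be the respective picks. If $e\notin F'$, then $e'=e$, because $e$ is the applicant's best edge outside $F\subseteq F'$. Otherwise $e\in F'$. In both cases $\mathrm{cl}(F+e)\subseteq\mathrm{cl}(F'+e')$. □

## 3 Characterization

A *criterion* is a continuous concave function $\psi\colon[0,1]^2\to\mathbb R$ that is nondecreasing in each argument. The *$\psi$-guarantee* of a mechanism in a market is the minimum of
$$\frac1n\sum_{a\in A}\psi(s_a,u_a)$$
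over all profiles and all matchings $N$, where $M$ is the output of the mechanism.

Let $D:=\{(s,u)\mid0\le s\le u\le1\}$. For $t\in[0,1)$, define
$$\kappa_t(s,u):=\begin{cases}1-t&\text{if }u\le t,\\-\min\{s,t\}&\text{if }u>t.\end{cases}$$
A probability measure $\mu$ on $D$ is *admissible* if $\int\kappa_t\,d\mu\le0$ for every $t\in[0,1)$. For example, the point mass at $(0,1)$ is admissible. Define
$$V(\psi):=\inf\Big\{\int\psi\,d\mu\ \Big|\ \mu\text{ is admissible}\Big\}.$$

**Theorem 2.** *For every criterion $\psi$, the following statements hold.*

1. *In every market, the $\psi$-guarantee of RSD is at least $V(\psi)$.*
2. *Let $\varepsilon_n\to0$, and let $\varphi_n$ be an $\varepsilon_n$-strategyproof mechanism for the house market of size $n$. Then the $\psi$-guarantee of $\varphi_n$ is at most $V(\psi)+o(1)$.*

The proof uses three lemmas. The first gives statement 1.

**Lemma 3.** *Let $M$ be the output of RSD, and let $N$ be a matching. There are random points $(S_a,U_a)\in D$ with means $(s_a,u_a)$ such that the average of their $n$ distributions is admissible.*

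*Proof.* Generate the order by independent uniform arrival times $\tau_a\in[0,1]$. We ignore the null event that two times coincide or some time is $0$ or $1$. Let $F_t$ be the closure of the picks made by time $t$, and let $F^a_t$ be the corresponding closure in the run without $a$.

Let $S_a$ be the first time at which $F^a_t$ contains all edges $e\succ_aN(a)$. Let $U_a$ be the first time at which it contains all edges $e\succeq_aN(a)$. A time that never occurs is set to $1$. The pair $(S_a,U_a)$ lies in $D$ and is independent of $\tau_a$. The two runs agree until $a$ arrives, so
$$M(a)\succ_aN(a)\iff\tau_a<S_a,\qquad M(a)\succeq_aN(a)\iff\tau_a<U_a.$$
Thus $\mathbb E S_a=s_a$ and $\mathbb E U_a=u_a$.

Fix $t\in[0,1)$, and define the disjoint sets
$$X:=\{a\mid U_a\le t\},\qquad Y:=\{a\mid S_a\le\tau_a\le t<U_a\}.$$
For $a\in X$, Lemma 1 gives $N(a)\in F^a_t\subseteq F_t$. Each $a\in Y$ picks $N(a)$ by time $t$, so again $N(a)\in F_t$. Since $N$ is independent, $|X|+|Y|$ is at most the rank of $F_t$, which equals $|\{a\mid\tau_a\le t\}|$. Subtracting the members of $X\cup Y$ who have arrived by time $t$ from both sides gives
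$$|\{a\mid U_a\le t<\tau_a\}|\le|\{a\mid U_a>t,\ \tau_a\le t,\ \tau_a<S_a\}|.$$
Take expectations and use the independence of $\tau_a$ and $(S_a,U_a)$. The result is $\sum_a\mathbb E\,\kappa_t(S_a,U_a)\le0$. □

For statement 2, we turn a nearly optimal measure into a profile. A *pattern* consists of an integer $r\ge0$ and weights $w_{ij}\ge0$ of total $1$, indexed by $0\le i\le j\le r+1$ with $j\ge1$. For $h\in[0,1]^r$, put $h_0:=0$ and $h_{r+1}:=1$, and define
$$\Phi(h):=\sum_{i,j}w_{ij}\,\psi(h_i,h_j),$$
$$C_k(h):=\sum_{i,j:\,j\le k}w_{ij}(1-h_k)-\sum_{i,j:\,j>k}w_{ij}\,h_{\min\{i,k\}}\qquad(k\in[r]).$$
The function $\Phi$ is concave, and each $C_k$ is affine.

Admissibility corresponds to $C_k\le0$. The capacities of the posts will instead impose $C_k\ge0$, and a mechanism that wastes posts can make these inequalities strict. The next lemma finds a pattern on which waste does not help.

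**Lemma 4.** *For every $\eta>0$, there is a pattern such that $\Phi(h)\le V(\psi)+\eta$ for all $h\in[0,1]^r$ satisfying $C_k(h)\ge0$ for every $k\in[r]$.*

*Proof.* Each $\kappa_t$ is nonincreasing in both arguments. Rounding both coordinates up to a fine grid therefore preserves admissibility. Since $\psi$ is uniformly continuous, there is an admissible $\mu$ with finite support and $\int\psi\,d\mu\le V(\psi)+\eta$.

Let $t_1<\dots<t_r$ be the numbers in $(0,1)$ that occur as coordinates of support points, and choose $\mu$ so that $r$ is minimum. Put $t_0:=0$ and $t_{r+1}:=1$, and let $w_{ij}$ be the mass of $(t_i,t_j)$. Admissibility at $t=0$ shows that no mass has $u=0$, so this is a pattern. Define
$$Q:=\{h\mid0\le h_1\le\dots\le h_r\le1,\ C_k(h)\le0\text{ for all }k\in[r]\}.$$
Since $C_k(t_1,\dots,t_r)=\int\kappa_{t_k}\,d\mu$, we have $(t_1,\dots,t_r)\in Q$.

For $h\in Q$, the measure $\mu_h$ that puts mass $w_{ij}$ at $(h_i,h_j)$ is admissible. Indeed, given $t\in[0,1)$, let $k$ be the largest index with $h_k\le t$. Then $\int\kappa_t\,d\mu_h\le C_k(h)\le0$, where $C_0:=0$.

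Let $h^*$ minimize $\Phi$ over the compact set $Q$. Then $\int\psi\,d\mu_{h^*}=\Phi(h^*)\le V(\psi)+\eta$. The minimality of $r$ forces $0<h^*_1<\dots<h^*_r<1$.

Now let $h\in[0,1]^r$ satisfy $C_k(h)\ge0$ for all $k$. Put $h':=(1+\gamma)h^*-\gamma h$ with $\gamma>0$. We have
$$C_k(h')=(1+\gamma)C_k(h^*)-\gamma C_k(h)\le0,$$
so $h'\in Q$ for small $\gamma$. By concavity and the choice of $h^*$,
$$(1+\gamma)\Phi(h^*)\ge\Phi(h')+\gamma\Phi(h)\ge\Phi(h^*)+\gamma\Phi(h).$$
Hence $\Phi(h)\le\Phi(h^*)$. □

A mechanism for a house market is *symmetric* if applicants with equal reports receive each post with equal probability. Any mechanism can be made symmetric by relabeling the applicants uniformly at random before running it. This preserves $\varepsilon$-strategyproofness. The new pairs $(s_a,u_a)$ are averages of the old pairs over relabeled profiles and challengers. Hence $\lambda$-popularity is preserved, and by concavity the $\psi$-guarantee does not decrease. It therefore suffices to prove lower bounds for symmetric mechanisms.

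Fix a symmetric mechanism, a *master list*, and an *own list* for each applicant. For $T\subseteq A$, let $\pi_T$ be the profile in which the members of $T$ have the master list and the others have their own lists. For a prefix $B$ of the master list, let $x_B(T)$ be the probability that a given applicant with the master list receives a post of $B$ at $\pi_T$. If there is no such applicant, put $x_B(T):=0$.

**Lemma 5.** *Suppose that the mechanism is symmetric and $\varepsilon$-strategyproof, and let $B$ be a prefix of the master list.*

1. *If $B$ is also a prefix of the own list of $a$, then the probability that $a$ receives a post of $B$ at $\pi_T$ is within $\varepsilon$ of $x_B(T+a)$.*
2. *Let the applicants join $T$ independently, and let $a$ join with probability $\delta_a>0$. Put $Z_a:=\mathbf 1[a\in T]/\delta_a$. Then $\mathbb E f(T+a)=\mathbb E[Z_af(T)]$ for every function $f$.*

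*Proof.* **1.** The profiles $\pi_T$ and $\pi_{T+a}$ differ at most in the list of $a$, and $B$ is a prefix of both of her lists. Apply $\varepsilon$-strategyproofness in both directions.

**2.** The distribution of $T$ conditioned on $a\in T$ is the distribution of $T+a$. □

*Proof of Theorem 2.* Statement 1 follows from Lemma 3 and Jensen's inequality:
$$\frac1n\sum_a\psi(s_a,u_a)\ge\frac1n\sum_a\mathbb E\,\psi(S_a,U_a)\ge V(\psi).$$

For statement 2, assume that $\varphi_n$ is symmetric. Fix $\eta>0$ and a pattern given by Lemma 4. Partition $A$ into groups $A_{ij}$ of size $w_{ij}n+O(1)$, with $A_{ij}$ empty if $w_{ij}=0$. Name the posts $p_a$ for $a\in A$, and let $N$ assign $p_a$ to $a$. For $0\le k\le r+1$, define
$$B_k:=\{p_a\mid a\in A_{ij}\text{ for some }i,j\text{ with }j\le k\}.$$

Choose a master list of which every $B_k$ is a prefix. If $i=j$, the own list of $a\in A_{ij}$ is the master list. If $i<j$, it is obtained from the master list by moving $p_a$ to the position immediately after $B_i$. In either case it has two properties.

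- The set $B_k$ is a prefix whenever $k\le i$ or $k\ge j$.
- All posts better than $p_a$ lie in $B_i$, and all posts at least as good as $p_a$ lie in $B_j$.

Let each applicant join $T$ independently with probability $\delta:=n^{-1/2}$, and run $\varphi_n$ on $\pi_T$. Put $h_k:=\mathbb E\,x_{B_k}(T)$ for $k\in[r]$. The variables $Z_a$ are independent, with mean $1$ and variance at most $1/\delta$. Statement 2 of Lemma 5 gives
$$\Big|\sum_{a\in A_{ij}}\mathbb E\,x_{B_k}(T+a)-|A_{ij}|h_k\Big|\le\mathbb E\Big|\sum_{a\in A_{ij}}(Z_a-1)\Big|\le\sqrt{n/\delta}=n^{3/4}.$$
By statement 1 of Lemma 5, for every $k\in[r]$ with $k\le i$ or $k\ge j$,
$$\frac1n\sum_{a\in A_{ij}}\Pr[a\text{ receives a post of }B_k]=w_{ij}h_k+o(1).\tag{1}$$
Here the probability includes the choice of $T$. Equation (1) is trivial for $k=0$, and it holds with "$\le$" for $k=r+1$.

Fix $k\in[r]$. At most $|B_k|$ applicants receive posts of $B_k$. Apply (1) to $B_k$ for the groups with $j\le k$, and to $B_{\min\{i,k\}}\subseteq B_k$ for the other groups. This gives
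$$\sum_{i,j:\,j\le k}w_{ij}h_k+\sum_{i,j:\,j>k}w_{ij}h_{\min\{i,k\}}\le\sum_{i,j:\,j\le k}w_{ij}+o(1),$$
that is, $C_k(h)\ge-o(1)$. So every limit point of $h$, as $n\to\infty$, satisfies the hypothesis of Lemma 4. Hence $\Phi(h)\le V(\psi)+\eta+o(1)$.

Finally, average $s_a$ and $u_a$ over $a\in A_{ij}$ and over $T$, for a group with $w_{ij}>0$. Each applicant lies outside $T$ with probability $1-o(1)$. By (1) and the second property of the own lists, the two averages are at most $h_i+o(1)$ and $h_j+o(1)$. Concavity, monotonicity and uniform continuity of $\psi$ yield
$$\mathbb E_T\Big[\frac1n\sum_a\psi(s_a,u_a)\Big]\le\Phi(h)+o(1)\le V(\psi)+\eta+o(1).$$
Some profile $\pi_T$ attains at most this expectation, and $\eta>0$ was arbitrary. □

## 4 Unpopularity margin

We evaluate Theorem 2 for elections in which each vote against the challenger counts $\lambda\ge1$ times. Let $\omega$ be the positive solution of $e^\omega=1+\omega+e^{-\lambda}$, and note that $\omega<1$. Define
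$$\theta(\lambda):=\omega-1+e^{-\omega}.$$
The unpopularity margin is the case $\lambda=1$, where $\omega=0.7507\ldots$ and $\theta(1)=0.2227\ldots$.

**Theorem 6.** *Fix $\lambda\ge1$. For every market, profile and matching $N$, the output $M$ of RSD satisfies*
$$\mathsf{pre}(N,M)-\lambda\,\mathsf{pre}(M,N)\le\theta(\lambda)\,n.$$
*If $\varepsilon_n\to0$ and $\varphi_n$ is an $\varepsilon_n$-strategyproof mechanism for the house market of size $n$, then for some profile and some $N$, the same difference for the output of $\varphi_n$ is at least $(\theta(\lambda)-o(1))n$.*

*Proof.* Write $\theta:=\theta(\lambda)$. By Theorem 2 with $\psi(s,u)=u+\lambda s-1$, it suffices to show that the maximum of $\int(1-u-\lambda s)\,d\mu$ over admissible $\mu$ is $\theta$.

Put $z^*:=\lambda+\omega$, and define
$$g(z):=\begin{cases}0&\text{if }z\le0,\\1-e^{-z}&\text{if }0\le z\le\lambda,\\2-(1+e^{-\lambda}+z-\lambda)\,e^{\lambda-z}&\text{if }\lambda\le z\le z^*.\end{cases}$$
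Direct calculation, using $\omega\le\lambda$, shows that $g$ increases strictly from $0$ to $1$ on $[0,z^*]$ and satisfies
$$g'(z)=1-g(z)+g(z-\lambda)\qquad(0<z<z^*).\tag{2}$$
All integrals below are oriented. Integrating (2) gives
$$\int_0^y(1-g)=g(y)-\int_0^{y-\lambda}g\qquad(0\le y\le z^*).$$
At $y=z^*$ this equals $1-\theta$, because $\int_0^\omega g=\theta$.

Write a point of $D$ as $(s,u)=(g(x),g(y))$ with $0\le x\le y\le z^*$. Then
$$\begin{aligned}\int_0^{z^*}\kappa_{g(z)}(s,u)\,dz&=\int_y^{z^*}(1-g)-\int_0^xg-(y-x)g(x)\\&=(1-u-\lambda s)-\theta+\int_x^{y-\lambda}\big(g(z)-g(x)\big)\,dz.\end{aligned}\tag{3}$$
Since $g$ is nondecreasing, the last integral is nonnegative for either order of its limits. Integrating (3) against an admissible $\mu$ gives $\int(1-u-\lambda s)\,d\mu\le\theta$.

To attain this bound, put $R(z):=1-g(z^*-z)$ for $z\ge0$. This is the distribution function of a random variable $y\in[0,z^*]$. By (2),
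$$R'(z)=R(z)+1-R(z+\lambda)\qquad(0<z<z^*).\tag{4}$$
Let $\mu$ be the distribution of $(g(y-\lambda),g(y))$. For $0\le z<z^*$, put
$$J(z):=\int\kappa_{g(z)}\,d\mu=(1-g(z))R(z)-\int_z^{z^*}g(\min\{y-\lambda,z\})R'(y)\,dy.$$
The function $J$ is Lipschitz and $J(0)=0$. By (2) and (4), for almost every $z$,
$$J'(z)=\big(1-g(z)+g(z-\lambda)\big)R'(z)-g'(z)\big(R(z)+1-R(z+\lambda)\big)=0.$$
So $J$ vanishes, and $\mu$ is admissible. On its support we have $x=\max\{y-\lambda,0\}$, which makes the last integral in (3) zero. Integrating (3) against $\mu$ now gives $\int(1-u-\lambda s)\,d\mu=\theta$. □

## 5 Unpopularity factor

The factor can be determined by elections in which only $o(n)$ applicants vote, so it requires a finer analysis. We study a mechanism that interpolates between RSD and popular lotteries. Let $\varepsilon\in(0,1)$, and remove ties as in Section 2.3.

**Algorithm Hybrid**

**Step 1.** Put $q:=\lfloor\varepsilon n\rfloor$. Order the applicants uniformly at random, and let the first $n-q$ pick as in RSD. Let $I$ be the set of their picks.

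**Step 2.** Form the residual market on the other $q$ applicants, in which a set $X$ of their edges is independent if $I\cup X\in\mathcal I$. Draw a matching $X$ from a popular lottery of this market.

**Step 3.** Output $I\cup X$, lifted to the original market if there were ties.

The lottery in Step 2 is obtained by the argument of [18]. The vote difference between two matchings defines a symmetric zero-sum game, and its optimal strategies are the popular lotteries. The payoff is bilinear in the incidence vectors. Weighted matroid intersection optimizes linear functions over the convex hull of the matchings, and in particular finds a best challenger to any point of it. By the equivalence of separation and optimization [11], we can find a point that no challenger defeats and write it as a convex combination of matchings. Thus Hybrid runs in expected polynomial time, given an independence oracle.

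**Theorem 7.** *In every market, RSD is $H_{n-1}$-popular. For every $\varepsilon\in(0,1)$, Hybrid is $\varepsilon$-strategyproof and $(\ln(1/\varepsilon)+3)$-popular.*

**Theorem 8.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in[0,1)$. If an $\varepsilon$-strategyproof mechanism for the house market of size $n$ is $\lambda$-popular, then*
$$\lambda\ge\ln\min\Big\{\frac1\varepsilon,\ \frac n{\ln^5n}\Big\}-C,$$
*where $1/0:=\infty$.*

The upper bounds rest on the following lemma. It bounds the number of waiting applicants whose edges in $N$ must be discarded by the number of votes already cast against $N$.

**Lemma 9.** *Let preferences be strict, and let $N$ be a matching. Suppose that the applicants in $P\subseteq A$ have picked in turn, and let $I$ be the set of their picks. If exactly $d$ of them prefer their pick to their edge in $N$, then there is a set $O\subseteq A\setminus P$ with $|O|\le d$ such that*
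$$I\cup\{N(a)\mid a\in A\setminus(P\cup O)\}\in\mathcal I.$$

*Proof.* Suppose that $a\in P$ does not prefer her pick to $N(a)$. Then she either picked $N(a)$ or found it in the closure of the earlier picks. In both cases $N(a)\in\mathrm{cl}(I)$.

The set $X:=I\cup\{N(a)\mid a\notin P\}$ has $n$ elements, and its closure contains at least $n-d$ edges of $N$. Hence its rank is at least $n-d$. Extend $I$ to a base of $X$, and let $O$ consist of the applicants whose edges are left out. □

*Proof of Theorem 7.* We treat RSD as the case $q=0$. Fix a matching $N$. Let $d_k$ be the number of applicants among the first $k$ who prefer their pick to $N$, and put $L:=\mathbb E\,d_{n-q}$.

Condition on the first $k<n-q$ applicants, and take $O$ from Lemma 9. If the next applicant $a$ is not in $O$, then $N(a)$ is available, so she does not vote for $N$. She is uniform among the $n-k$ waiting applicants. Hence she votes for $N$ with probability at most $d_k/(n-k)$. Since $d_0=0$ and $d_k\le d_{n-q}$, the expected number of votes for $N$ among the first $n-q$ applicants is at most
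$$L\sum_{j=q+1}^{n-1}\frac1j.\tag{5}$$
For $q=0$, this proves the claim about RSD. For Hybrid we have $q+1>\varepsilon n$, so (5) is at most $(1+\ln(1/\varepsilon))L$.

Now condition on Step 1, and apply Lemma 9 to all $n-q$ picks. Give the members of $O$ their last resorts, and give the other waiting applicants their edges in $N$. This is a matching $N'$ of the residual market, so its expected vote difference against the lottery of Step 2 is at most $0$. Replacing $N'$ by $N$ raises this difference by at most $2|O|\le2d_{n-q}$.

Let $L'$ be the expected number of votes for the output $M$ among the last $q$ applicants. We have shown that they cast at most $L'+2L$ expected votes for $N$. Therefore
$$\mathsf{pre}(N,M)\le(3+\ln(1/\varepsilon))L+L'\le(3+\ln(1/\varepsilon))\,\mathsf{pre}(M,N).$$

Finally, the menu argument of Section 2.1 shows that a lie cannot help an applicant who is among the first $n-q$. The opposite event has probability $q/n\le\varepsilon$, whatever the reports are. □

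*Proof of Theorem 8.* We may assume that the mechanism is symmetric. By enlarging $C$, we may also assume that $n$ is large. Put
$$\eta:=\frac1{\ln n},\quad c:=15\ln^3n,\quad m:=\lceil c\ln^2n\rceil,\quad k:=\min\{n-m,\lfloor m/\varepsilon\rfloor\},$$
and let $\sigma:=\sum_{j=1}^k1/(m+j)$. Then $\varepsilon k\le m$, and comparison with an integral gives
$$\ln\min\{n/m,1/\varepsilon\}-\ln2\le\sigma\le\ln n.\tag{6}$$

Let $A=[n]$, let the master list be $p_1,\dots,p_n$, and put $B_j:=\{p_1,\dots,p_j\}$. The own list of $i\le n-m$ is obtained by moving $p_i$ to the top. The last $m$ applicants have the master list as their own list. Let $N$ assign $p_i$ to $i$.

Each $i\in[k]$ joins $T$ independently with probability $\delta_i:=c/(m+i)$, and nobody else joins. Let $M$ be the output at $\pi_T$. In the notation of Lemma 5, put
$$v_j(T):=1-x_{B_j}(T),\qquad W_j:=m+\sum_{i=1}^jZ_i.$$

**Votes.** An applicant outside $T$ who is not among the last $m$ receives her first choice in $N$. Thus
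$$\mathbb E\,\mathsf{pre}(M,N)\le m+c\sigma\le(1+\eta)m.\tag{7}$$
If applicant $i$ receives no post of $B_i$, then she votes for $N$ under either of her two lists. By Lemma 5,
$$\mathbb E\,\mathsf{pre}(N,M)\ge\mathbb E\sum_{i=1}^kZ_iv_i(T)-\varepsilon k.\tag{8}$$

**Capacities.** Fix $j\in[k]$. Among the first $j$ and the last $m$ applicants, at least $m$ receive no post of $B_j$. All these $m+j$ applicants have $B_j$ as a prefix. By Lemma 5,
$$\mathbb E[W_jv_j(T)]\ge m-\varepsilon j.\tag{9}$$

**Concentration.** The independent variables $Z_1,\dots,Z_j$ have mean $1$ and lie in $[0,b]$, where $b:=(m+j)/c$. Their variances sum to at most $(m+j)b$. Bernstein's inequality gives
$$\Pr\big[|W_j-(m+j)|>\eta(m+j)\big]\le2\exp\Big(-\frac{\eta^2c}{2+2\eta/3}\Big)\le2n^{-5}.$$
Let $\mathcal E$ be the event that none of these $k$ deviations occurs. It fails with probability at most $2n^{-4}$, and $W_j\le n^2$ always holds. So (9) implies
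$$\mathbb E[\mathbf 1_{\mathcal E}\,v_j(T)]\ge\frac{(1-\eta)m}{m+j}-\varepsilon-\frac2{n^2}.\tag{10}$$

**Summation.** For fixed $T$, the numbers $v_j:=v_j(T)$, $j\in[k]$, are nonincreasing. Extend this sequence by $v_0:=1$ and $v_{k+1}:=0$. On $\mathcal E$, summation by parts gives
$$m+\sum_{i=1}^kZ_iv_i=\sum_{j=0}^kW_j(v_j-v_{j+1})\ge(1-\eta)\Big(m+\sum_{j=1}^kv_j\Big).$$
Outside $\mathcal E$, the sum in (8) is still nonnegative. Combining this with (8), (10) and $\varepsilon k\le m$, we obtain
$$\mathbb E\,\mathsf{pre}(N,M)\ge(1-\eta)^2m\sigma-4m.$$
The mechanism is $\lambda$-popular at every $\pi_T$, so (7) yields
$$\lambda\ge(1-3\eta)\sigma-4\ge\sigma-7.$$
The theorem follows from (6) and $m=O(\ln^5n)$. □

## 6 Envy-freeness

A lottery in a house market is *envy-free* if every applicant is at least as likely as any other applicant to receive a post in each prefix of her list. In particular, applicants with a common prefix receive a post in it with equal probability.

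In the *probabilistic serial* mechanism of Bogomolnaia and Moulin [6], each applicant consumes her best unexhausted post at unit speed during the time interval $[0,1]$. The amounts consumed are the assignment probabilities, and the resulting lottery is envy-free [6].

**Theorem 10.** *In the house market of size $n$, the probabilistic serial mechanism is $H_{n-1}$-popular, and no envy-free mechanism is $\lambda$-popular for any $\lambda<H_{n-1}$. For every fixed criterion $\psi$, its $\psi$-guarantee is at least $V(\psi)$, and that of any envy-free mechanism is at most $V(\psi)+o(1)$.*

*Proof.* Let $M$ be the probabilistic serial lottery, and fix a matching $N$. Applicant $a$ consumes posts better than $N(a)$ until time $s_a$, and then consumes $N(a)$ until time $u_a$.

Fix $t<1$, and let $X:=\{a\mid u_a\le t\}$. The $|X|$ posts that $N$ assigns to $X$ are exhausted by time $t$. Each member of $X$ has consumed at most $t$ of them, and each $a\notin X$ at most $\min\{s_a,t\}$. Hence
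$$(1-t)|X|\le\sum_{a\notin X}\min\{s_a,t\}.\tag{11}$$
So the empirical distribution of the pairs $(s_a,u_a)$ is admissible, and the $\psi$-guarantee is at least $V(\psi)$.

Number the applicants so that $u_1\le\dots\le u_n$. Applying (11) with $t=u_j$ whenever $u_j<1$ shows that $1-u_j\le\mathsf{pre}(M,N)/j$ for all $j$, and that $u_n=1$. Summing over $j<n$ proves that $M$ is $H_{n-1}$-popular.

For the lower bound on $\lambda$, let applicant $i<n$ rank $p_i$ first and the other posts in order of index. Let the list of applicant $n$ begin with $p_1,p_n$, and let $N$ assign $p_i$ to $i$. Consider any envy-free lottery $M$, and let $x$ be the probability that applicant $n$ receives $p_1$. Then $\mathsf{pre}(M,N)=x$.

For $j<n$, the applicants $1,\dots,j$ share the prefix $\{p_1,\dots,p_j\}$. The expected number of them who miss it is at least $x$. So applicant $j$ misses it with probability at least $x/j$, and $\mathsf{pre}(N,M)\ge H_{n-1}x$. This proves the bound if $x>0$. If $x=0$, then envy-freeness implies that applicant $1$ never receives $p_1$, and the factor is infinite.

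For the last claim, repeat the proof of statement 2 of Theorem 2 with $T=\emptyset$. Let $h_k$ be the common probability of receiving a post of $B_k$ among the applicants who have $B_k$ as a prefix, or $0$ if there are none. Then (1) holds by envy-freeness, and the remaining steps are unchanged. □
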